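\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1:} }
\newenvironment{hangref}{\begin{list}{}{\setlength{\itemsep}{0pt}
\setlength{\parsep}{0pt}\setlength{\leftmargin}{\parindent}
\setlength{\itemindent}{-\parindent}}}{\end{list}}

\title{Selecting the best system in steady state\\ without mixing assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several Markov chains with unknown transition laws on an infinite state space can be simulated, and the one with the largest steady-state mean must be found with error probability at most $\delta$. For independent samples, Glynn and Juneja showed that prior information is indispensable and that a moment bound suffices. For dependent output, finite-sample guarantees usually require numerical bounds on mixing as well. We show that these are unnecessary. For every class of countable-state chains we find the exact constant in front of $\log(1/\delta)$ in the optimal expected run length, and one policy that attains it at all instances. If the prior information concerns only stationary distributions, then a condition on those distributions alone decides whether $O(\log(1/\delta))$ transitions suffice or selection is impossible. A stationary moment bound meets the condition, however slowly the chains mix. It also suffices on continuous state spaces, given a continuity bound on the kernel. Finally, we determine the cost for a small gap $\epsilon$. A geometric Lyapunov inequality gives the Gaussian cost of order $\epsilon^{-2}$, with the exact constant. A bound on the stationary moment of order $\alpha$ gives $\exp(\Theta(\epsilon^{-1/(\alpha-1)}))$, already for the $M/M/1$ queue.
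\end{abstract}

\section{Introduction}

Suppose that $d$ systems can be simulated, and that system $i$ is a Markov chain $(X^i_t: t\ge 0)$ with unknown transition law $P_i$ and stationary distribution $\pi_i$. Given reward functions $r_i$, we want the index that maximises
\[
\mu_i=\pi_i r_i=\int r_i\,d\pi_i ,
\]
and we want the probability of false selection, $\PP(FS)$, to be at most $\delta$.

Glynn and Juneja (2015) studied selection from independent samples. They proved that over a KL right dense class of populations the guarantee costs infinitely many samples in expectation, whereas $O(\log(1/\delta))$ samples suffice under a known moment bound. They suggested Lyapunov functions as a source of such bounds.

In {\em applications} to queues, communication networks and production lines, however, independent samples from $\pi_i$ are rarely available. A Lyapunov argument bounds a stationary moment, while the simulator delivers one dependent path that starts out of equilibrium. We ask whether information about the steady state alone can support a guarantee from such a path, and at what cost.

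\subsection{Brief literature review}

\subsubsection{Simulation}

Steady-state stopping rules and selection procedures are usually justified as the tolerance tends to zero (Glynn and Whitt 1992, Kim and Nelson 2006). Finite-sample bounds on infinite state spaces take minorisation constants as inputs (Glynn and Ormoneit 2002, {\L}atuszy\'nski, Miasojedow and Niemiro 2013). A recent study of countable-state decision processes (arXiv:2612.20418) uses instead a drift condition that bounds return times to a reference state. Our assumptions give no such bound.

For finite chains one can do without mixing information. Asmussen, Glynn and Thorisson (1992) show that stationarity can be detected by simulation for finite chains, but not for all countable ones. Hsu, Kontorovich and Szepesv\'ari (2015) give data-driven intervals for finite reversible chains. For a {\em known} countable chain, Kuntz et al.\ (2019) combine finitely many balance equations with a moment bound to enclose stationary averages, and Kordabad et al.\ (2026) study certificates for long-run averages. Our sufficiency argument is a statistical counterpart of this idea.

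\subsubsection{Stochastic multi-armed bandits}

For independent samples, the optimal constant in front of $\log(1/\delta)$ is due to Garivier and Kaufmann (2016) for exponential families, to Agrawal, Juneja and Glynn (2020) for moment classes, and to Degenne and Serr\'e (2026) for all dominated models. The corresponding Markovian results that we build on concern finite state spaces (Moulos 2019, Sethi et al.\ 2026).

We borrow three tools. The change of measure is that of Kaufmann, Capp\'e and Garivier (2016). Following a pilot run by a verification run goes back at least to Karnin (2016). The use of compactness and lower semicontinuity to build sequential tests appears, for independent data, in Ram and Ramdas (2026).

\subsection{Observations}

The familiar reductions to independent samples do not settle the question. Capping the rewards bounds their size, but concentration of their average still depends on the mixing rate. Regenerative cycles are independent, but a stationary moment bound does not even bound their mean length. Time averages are a poor guide as well, since the upper tail of the average $M/M/1$ queue length decays more slowly than exponentially (Duffy and Meyn 2010).

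The transitions carry more information than the averages. If an unknown chain moves almost like $P_i$ on a large finite set, then near the starting state its stationary distribution is almost {\em proportional} to $\pi_i$. Simulation cannot reveal how much stationary mass lies far away. Prior information is needed only for that purpose, and this turns out to be an exact criterion.

\subsection{Our contributions}

{\bf Our main result is a complete solution for countable chains.} For any class of irreducible positive recurrent chains, Theorems~\ref{thm:lower} and~\ref{thm:upper} show that the optimal expected number of transitions is $(T(P)+o(1))\log(1/\delta)$, with $T(P)$ given by (\ref{eq:T}). When the class is defined through stationary distributions, Corollary~\ref{cor:main} says exactly when $T(P)$ is finite, and the dynamics play no part in the answer. A moment bound suffices, and so does log-concavity, which involves no numerical constant. Theorem~\ref{thm:cont} extends the optimal result for moment bounds to continuous states.

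{\bf We also show that the form of the prior information matters greatly.} Under a geometric Lyapunov inequality, with no minorisation constant, the small-gap cost equals that of Gaussian populations with known time-average variances (Theorem~\ref{thm:drift}). Retaining only a moment bound can make it exponentially larger (Theorem~\ref{thm:mm1}).

Throughout, the state is observed and cost means simulated transitions. Our policy establishes what is attainable. We do not claim that it is computationally efficient.

\subsection{Roadmap}

Section 2 gives the lower bounds and the impossibility criterion. Section 3 gives the matching policy. Section 4 evaluates the cost for small gaps, and Section 5 concludes. The longer proofs are in the appendix.

\section{The negative result}

Until Section~\ref{sec:general} the state space $\X$ is countable. Let $\LL$ be a known collection of irreducible positive recurrent transition matrices. Write $\pi_Q$ for the stationary distribution of $Q\in\LL$, and assume that each $r_i$ is $\pi_Q$-integrable. Fix $\epsilon>0$. An {\em instance} is a tuple $P=(P_1,\ldots,P_d)\in\LL^d$ in which one mean is at least $\epsilon$ above all the others. Let $A_j$ be the set of instances whose best system is not $j$.

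All systems start from a state $x_0$. At each stage a possibly randomised policy chooses a system, advances it by one transition and observes its new state. After $\tau$ stages it stops and announces $J$. False selection means that $\tau<\infty$ and $J$ is wrong. We allow $\tau=\infty$, which only strengthens the lower bounds. The two guarantees below are those of Glynn and Juneja.

\begin{definition}
A family of policies indexed by $\delta$ is $\Pol(\epsilon,\delta)$ if $\PP(FS)\le\delta$ for every instance and every $\delta\in(0,1)$. It is $\Pol_a(\epsilon)$ if $\limsup_{\delta\to0}\PP(FS)/\delta\le1$ for every instance.
\end{definition}

A {\em cycle} of system $i$ runs from one visit to $x_0$ to the next. Cycles are independent and identically distributed, and their length $\zeta$ has a finite mean $m_i$. Let $\hat P_i(dx,dy)=\pi_i(dx)P_i(x,dy)$. For bounded or non-negative $s$, the cycle formula reads
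\begin{equation}\label{eq:cycle}
\EE\sum_{t<\zeta}s(X^i_t,X^i_{t+1})=m_i\,\hat P_i(s).
\end{equation}
The Kullback--Leibler rate between $P_i$ and another kernel $Q_i$ is
\[
H(P_i|Q_i)=\int\pi_i(dx)\,\mathrm{KL}\big(P_i(x,\cdot)\,|\,Q_i(x,\cdot)\big).
\]

Let $\bar A_j$ be the closure of $A_j$ under entrywise convergence. It is compact. A row of a limit may sum to less than one, and we assign its missing mass to an extra state $\infty$. For an instance $P$ with best system $j$, define
\begin{equation}\label{eq:T}
T(P)=\inf\Big\{\sum_i t_i:\ t_i>0,\ \ \sum_i t_iH(P_i|Q_i)\ge1\ \text{ for all }Q\in\bar A_j\Big\},
\end{equation}
with $\inf\emptyset=\infty$. Define $T_a(P)\le T(P)$ in the same way with $A_j$ in place of $\bar A_j$. The function $\sum_iH(P_i|Q_i)$ is lower semicontinuous in $Q$ and vanishes only at $Q=P$. By compactness,
\begin{equation}\label{eq:finite}
T(P)<\infty\quad\text{if and only if}\quad P\notin\bar A_j .
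\end{equation}

\subsection{Lower bounds}

Let $N_i$ be the number of transitions of system $i$ up to time $\tau$, and let $C_i\le N_i$ be the number of its cycles whose first transition has been simulated.

\begin{lemma}\label{lem:com}
For any policy, any kernels $Q_1,\ldots,Q_d$ and the event $\mathcal E=\{\tau<\infty,J=j\}$,
\[
\sum_i m_i\,\EE_P[C_i]\,H(P_i|Q_i)\ \ge\ \PP_P(\mathcal E)\log\frac1{\PP_Q(\mathcal E)}-\log2 .
\]
Here a policy that meets the state $\infty$ is taken never to stop.
\end{lemma}

\begin{theorem}\label{thm:lower}
Let $P$ be an instance with best system $j$.
\begin{enumerate}
\item[(a)] Every $\Pol_a(\epsilon)$ policy has $\liminf_{\delta\to0}\EE_P\tau/\log(1/\delta)\ge T_a(P)$.
\item[(b)] Every $\Pol(\epsilon,\delta)$ policy has $\liminf_{\delta\to0}\EE_P\tau/\log(1/\delta)\ge T(P)$. If $T(P)=\infty$, then $\PP_P(\tau<\infty)\le2\delta$ for every $\delta$.
\end{enumerate}
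\end{theorem}

\pf{Theorem~\ref{thm:lower}}
(a) Write $L=\log(1/\delta)$ and take a sequence along which $\EE_P\tau/L\to\ell<\infty$. Along a subsequence, $m_i\EE_PC_i/L\to t_i<\infty$. We have $\PP_P(\mathcal E)\to1$, and for each fixed $Q\in A_j$ eventually $\PP_Q(\mathcal E)\le2\delta$. Lemma~\ref{lem:com} gives $\sum_i(t_i+\eta)H(P_i|Q_i)\ge1$ for all such $Q$ and all $\eta>0$. Hence $T_a(P)\le\sum_it_i$.

Only the last of the $C_i$ cycles can be incomplete. So $N_i\ge\sum_{n\le C_i}\min(\zeta_n,a)-a$ for every $a$, where $\zeta_n$ is the length of cycle $n$. The event $\{C_i\ge n\}$ is independent of that cycle, and thus
\[
\EE_PN_i\ge\EE_PC_i\cdot\EE\min(\zeta,a)-a .
\]
Divide by $L$, pass to the limit and let $a\to\infty$. This gives $\sum_it_i\le\ell$.

(b) The probability $\PP_Q(\mathcal E)$ is a sum over finite histories. Each term is a non-negative weight, determined by the policy, times a finite product of entries of $Q$. By Fatou's lemma the bound $\PP_Q(\mathcal E)\le\delta$ extends from $A_j$ to $\bar A_j$, so the argument in (a) applies to $\bar A_j$. If $T(P)=\infty$, then $P\in\bar A_j$ by (\ref{eq:finite}). Under $P$, a correct selection and a false selection then each have probability at most $\delta$. $\Box$

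\subsection{Information about the steady state only}

Let $\G$ be a collection of strictly positive distributions on $\X$ that integrate the rewards. Let $\LL(\G)$ consist of {\em all} irreducible matrices with stationary distribution in $\G$. This class contains arbitrarily slow chains, since replacing $Q$ by $(1-a)I+aQ$ preserves $\pi_Q$.

\begin{definition}
Distributions $\nu^n$ converge to $\pi$ in ratio if $\nu^n(x)/\nu^n(x_0)\to\pi(x)/\pi(x_0)$ for every $x$. An instance $P$ with best system $j$ is ratio separated if $(\pi_1,\ldots,\pi_d)$ is not the coordinatewise limit in ratio of tuples $\nu^n\in\G^d$ in each of which a system other than $j$ leads by at least $\epsilon$.
\end{definition}

\begin{lemma}\label{lem:ratio}
For $\LL=\LL(\G)$, we have $P\notin\bar A_j$ if and only if $P$ is ratio separated.
\end{lemma}

\begin{example}{\em
Let the rewards be bounded and let $\G$ contain all positive distributions. With independent samples, Hoeffding's inequality would solve the problem. Suppose that for some $k\ne j$ there are distinct states $y_1,y_2,\ldots$ with $r_k(y_n)\ge\mu_j+2\epsilon$. For small fixed $a>0$, the distributions $a\pi_k+(1-a)\mathbf 1_{\{y_n\}}$ make $k$ the leader and converge to $\pi_k$ in ratio. Thus every $\Pol(\epsilon,\delta)$ policy runs forever with probability at least $1-2\delta$.}
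\end{example}

\section{Positive results -- a sequential algorithm}

\begin{theorem}\label{thm:upper}
For every collection $\LL$ there is a $\Pol(\epsilon,\delta)$ policy such that, at every instance,
\[
\lim_{\delta\to0}\frac{\EE_P\tau}{\log(1/\delta)}=T(P).
\]
It has $\EE_P\tau<\infty$ for every $\delta$ whenever $T(P)<\infty$.
\end{theorem}

Together with Theorem~\ref{thm:lower}, (\ref{eq:finite}) and Lemma~\ref{lem:ratio}, this gives the following dichotomy.

\begin{corollary}\label{cor:main}
Let $\LL=\LL(\G)$. One $\Pol(\epsilon,\delta)$ policy uses $O(\log(1/\delta))$ expected transitions, with the optimal constant, at every ratio separated instance. At any other instance, no $\Pol(\epsilon,\delta)$ policy stops with probability above $2\delta$.
\end{corollary}

\begin{example}{\em
Let $\G$ be the positive log-concave distributions on $\{0,1,\ldots\}$, and let the rewards grow at most polynomially. Suppose that $\nu^n\to\pi$ in ratio, and choose $K$ with $\pi(K+1)/\pi(K)<\gamma<1$. For large $n$, log-concavity gives $\nu^n(x)\le\gamma^{x-K}$ for all $x\ge K$. Hence $\nu^n\to\pi$ and the means converge. Every instance is therefore ratio separated, although no numerical bound has been supplied.}
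\end{example}

Two classes are of particular interest. Limits at infinity below refer to $x$ leaving every finite set.
\begin{itemize}
\item The {\em moment class} $\LL(f,c)$ consists of the irreducible positive recurrent $Q$ with $\pi_Qf\le c$. Here $f\ge0$, and $f\to\infty$ and $r_i/f\to0$ at infinity.
\item The {\em Lyapunov class} $\LL_V$ consists of the irreducible $Q$ with $QV\le\lambda V+b$. Here $0<\lambda<1$ and $V\ge1$, and $V\to\infty$ and $r_i^2/V\to0$ at infinity.
\end{itemize}
One has $\LL_V\subset\LL(V,b/(1-\lambda))$; see Glynn and Zeevi (2008). The inequality defining $\LL_V$ still permits arbitrarily long holding times at every state with $(1-\lambda)V(x)\le b$.

\begin{proposition}\label{prop:closed}
For $\LL(f,c)$ and for $\LL_V$, every instance has $T_a(P)=T(P)<\infty$. In particular, the policy of Theorem~\ref{thm:upper} is optimal even among $\Pol_a(\epsilon)$ policies.
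\end{proposition}

\subsection{The algorithm}

Let $\bar\X=\X\cup\{\infty\}$ be the one-point compactification. Fix an increasing sequence of compact (here, finite) sets $K$ with union $\X$. For each $K$, fix a countable dense set of continuous functions $h$ on $K\times\bar\X$. A {\em score} is one of the countably many functions $s(x,y)=h(x,y)I(x\in K)$. It is {\em admissible} for a kernel $Q$ if
\[
\int Q(x,dy)\,e^{s(x,y)}\le1\quad\text{for all }x\in\X .
\]

A {\em plan} $(j,S,a,n)$ consists of an index $j$, a finite set $S$ of $d$-tuples of scores, a positive integer $a$, and positive rationals $n_1,\ldots,n_d$. We require that for every $Q\in A_j$ some $s\in S$ has $s_i$ admissible for $Q_i$ for all $i$. There are countably many plans, and they do not depend on the unknown instance. Enumerate them once and for all.

A cycle of system $i$ is scored on its first $a$ transitions only:
\[
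Z_i(s_i,a)=\sum_{t<\min(\zeta,a)}s_i(X^i_t,X^i_{t+1}).
\]
This variable is bounded, however heavy the tail of $\zeta$. Under $P$, the {\em margin} of a plan is $\min_{s\in S}\sum_in_i\EE Z_i(s_i,a)$, and its {\em cost} is $\sum_in_im_i$. Its {\em size} is the largest of $|S|$, $\sum_in_i$ and $a\max_{s,i}\|s_i\|_\infty$.

\begin{lemma}\label{lem:plan}
If $T(P)<\infty$ and $\eta>0$, some plan has margin above $1$ and cost below $T(P)+\eta$.
\end{lemma}

\medskip\noindent{\bf Pilot and verify algorithm.} For $k=1,2,\ldots$, set $L=\log(2^k/\delta)$ and $B=\lceil\log(2+L)\rceil$, and run the following round.
\begin{enumerate}
\item Simulate $\lceil\sqrt L\rceil$ cycles of each system. Among the first $B$ plans, consider those of size at most $B$. Estimate their margins and costs by replacing expectations with averages over these cycles.
\item Among those with estimated margin at least $1+2/B$, choose a plan $(j,S,a,n)$ of least estimated cost. If there is none, go to the next round.
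\item Simulate $\lceil n_iL\rceil$ new cycles of each system $i$. For each $s\in S$, add up $Z_i(s_i,a)$ over all these cycles and systems. If every total is at least $L$, stop and announce $j$.
\end{enumerate}

\subsection{Expected number of samples generated}

\noindent{\bf Proof of Theorem~\ref{thm:upper}:}
{\em Correctness.} Let the true instance be $Q$, and suppose that a round chooses a plan with a wrong index $j$. Then $Q\in A_j$, so some $s\in S$ is admissible for $Q$. Whether the next transition is scored is known before it occurs. Hence the exponential of the running total for this $s$ is a non-negative supermartingale that starts at one. By the maximal inequality it reaches $e^L$ with probability at most $e^{-L}=2^{-k}\delta$. Summing over rounds gives $\PP(FS)\le\delta$.

{\em Cost of a round.} Let $T(P)<\infty$, and fix a plan from Lemma~\ref{lem:plan}, with weights $n_i^*$. Step 1 estimates at most $dB^2$ expectations $\EE Z_i(s_i,a)$. Let $G$ be the event that all these estimates are accurate to within $B^{-2}$. By Hoeffding's inequality,
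\[
\PP_P(G^c)\le2dB^2\exp\big(-\sqrt L/(2B^6)\big)=o(1/B)\quad\text{as }L\to\infty .
\]
On $G$, all estimated margins are accurate to within $1/B$. So for large $L$ the fixed plan is eligible in Step 2, and the chosen plan has margin at least $1+1/B$.

Each total in Step 3 then has mean at least $L+L/B-dB$ and variance at most $(BL+d)B^2$. Chebyshev's inequality and a union bound over $S$ show that the round stops with probability tending to one.

Let $\hat m_i$ be the average cycle length in Step 1. On $G$ the true cost of the chosen plan is at most
\[
\Big(\max_i\frac{m_i}{\hat m_i}\Big)\sum_in_i^*\hat m_i .
\]
Since $\hat m_i\ge1$ and $\hat m_i\to m_i$ in mean, the expectation of this bound tends to $\sum_in_i^*m_i$. Off $G$ the cost is at most $B\max_im_i$. The pilot and the rounding add $O(\sqrt L)$ expected transitions. For large $L$, a round thus uses at most $(T(P)+2\eta)L$ expected transitions.

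{\em Total cost.} Every round begins with all systems at $x_0$, so rounds are independent. For small $\delta$ each of them fails to stop with probability at most $\phi(\delta)$, where $\phi(\delta)\to0$. Therefore
\[
\EE_P\tau\le(T(P)+2\eta)\sum_{k\ge1}\phi(\delta)^{k-1}\log(2^k/\delta).
\]
For arbitrary $\delta$ the same estimates apply from some round onwards, so $\EE_P\tau<\infty$. Letting $\delta\to0$ and then $\eta\to0$ gives the upper bound. Theorem~\ref{thm:lower} gives the lower bound, including the case $T(P)=\infty$. $\Box$

\subsection{More general setting}\label{sec:general}

The proofs of Theorems~\ref{thm:lower} and~\ref{thm:upper} use only that $A_j$ is the set of instances at which $j$ is the wrong answer. They therefore also cover selection without an indifference zone, and criteria such as stationary quantiles, provided that each instance has one correct answer.

Now let $\X$ be a closed subset of a finite-dimensional normed space. Call a kernel {\em $\Lambda$-continuous} if
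\begin{equation}\label{eq:lip}
|Qh(x)-Qh(x')|\le\Lambda|x-x'|\quad\text{for every 1-Lipschitz }h:\X\to[0,1].
\end{equation}
A recursion $X_{t+1}=\varphi(X_t,\xi_t)$ with $\EE|\varphi(x,\xi)-\varphi(x',\xi)|\le\Lambda|x-x'|$ has this property. Lindley's recursion has $\Lambda=1$ whatever the input distributions. We allow $\Lambda\ge1$, so (\ref{eq:lip}) implies no contraction.

Let $f\ge0$ and the $r_i$ be continuous, with $f\to\infty$ and $r_i/f\to0$ as $|x|\to\infty$. Let $\LL$ consist of the $\Lambda$-continuous kernels that have a unique stationary distribution and satisfy $\pi_Qf\le c$. Call an instance {\em regenerative} if each system returns from $x_0$ to $x_0$ in finite expected time.

\begin{theorem}\label{thm:cont}
There is a $\Pol(\epsilon,\delta)$ policy on $\LL$ with $\EE_P\tau/\log(1/\delta)\to T_a(P)$ at every regenerative instance. No $\Pol_a(\epsilon)$ policy has a smaller lower limit at such an instance. Moreover, $T_a(P)<\infty$ if each $\pi_i$ has support $\X$.
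\end{theorem}

\begin{remark}{\em
Condition (\ref{eq:lip}) cannot simply be dropped, even on $\X=[0,1]$ with $r_i(x)=x$. Let $d=2$, let system 1 be best, and suppose that $\mu_1+\epsilon<1$. Choose $y>\mu_1+\epsilon$ that is not an atom of $\pi_2$. Make $y$ absorbing, and from every other state jump to $y$ with probability $a$ and follow $P_2$ otherwise. This chain has mean $y$, and its Kullback--Leibler rate from $P_2$ is at most $-\log(1-a)$. Letting $a\to0$ gives $T_a(P)=\infty$.}
\end{remark}

\section{The cost of small gaps}

We return to countable $\X$ and to the classes of Proposition~\ref{prop:closed}. Put
\[
I_i^\pm(\Delta)=\inf\{H(P_i|Q):\ Q\in\LL,\ \pm(\pi_Qr_i-\mu_i)\ge\Delta\},
\]
which is zero for $\Delta\le0$. Since $T=T_a$, the constraint in (\ref{eq:T}) can be replaced by
\begin{equation}\label{eq:decouple}
t_kI_k^+(z+\epsilon-\mu_k)+\sum_{i\ne k}t_iI_i^-(\mu_i-z)\ge1\qquad\text{for all }k\ne j,\ z\in\mathbb R .
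\end{equation}

\subsection{Under a Lyapunov inequality}

For $P_i\in\LL_V$, Poisson's equation $g-P_ig=r_i-\mu_i$ has a solution in $L^2(\pi_i)$, unique up to a constant. The time-average variance constant is $\sigma_i^2=\hat P_i(D^2)$, where $D(x,y)=g(y)-P_ig(x)$ (Glynn and Meyn 1996).

\begin{theorem}\label{thm:drift}
Let $\LL=\LL_V$. Suppose that $\sigma_i>0$ and that $P_iV<\lambda V+b$ at every state. Then
\begin{equation}\label{eq:quad}
I_i^\pm(\Delta)\sim\frac{\Delta^2}{2\sigma_i^2}\quad\text{as }\Delta\downarrow0 .
\end{equation}
Consequently, if the chains are held fixed and constants are added to the rewards so that $\mu_i=\epsilon\theta_i$, where $\theta_j\ge1+\max_{i\ne j}\theta_i$, then
\[
\lim_{\epsilon\to0}\epsilon^2T(P)=\inf\Big\{\sum_it_i:\ t_i>0,\ \sum_it_i\frac{(\theta_i-u_i)^2}{2\sigma_i^2}\ge1\text{ if }u_k\ge1+\max_{i\ne k}u_i\text{ for some }k\ne j\Big\}.
\]
\end{theorem}

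The right side is the corresponding constant for independent Gaussian samples with known variances $\sigma_i^2$. It does not involve $V$, $\lambda$ or $b$. A loose Lyapunov inequality thus costs nothing to leading order.

\subsection{Under a moment bound}

A moment bound does not prevent a rarely visited state from holding the chain for a long time. This limits every chain in the class.

\begin{proposition}\label{prop:sticky}
Let $\LL=\LL(f,c)$. Suppose that a state $y$ satisfies $w:=\Delta/|r_i(y)-\mu_i|\le1/2$ and $wf(y)\le c-\pi_if$. Then, with the sign of $r_i(y)-\mu_i$,
\[
I_i^\pm(\Delta)\le\pi_i(y)\log\big(1+1/\pi_i(y)\big).
\]
\end{proposition}

\pf{Proposition~\ref{prop:sticky}}
Change only row $y$. Stay at $y$ with probability $1-a$ and follow $P_i$ otherwise, where $1/a=1+w/((1-w)\pi_i(y))$. The new stationary distribution is $(1-w)\pi_i+w\mathbf 1_{\{y\}}$. It obeys the moment bound and moves the mean by $\Delta$. The Kullback--Leibler rate is at most $\pi_i(y)\log(1/a)$. $\Box$

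\medskip
For the uniformised $M/M/1$ queue we can determine the cost on the logarithmic scale. This chain on $\{0,1,\ldots\}$ moves from $x$ to $x+1$ with probability $p<1/2$, and to $\max(x-1,0)$ otherwise. Write $\rho=p/(1-p)$ and $\theta^*=\log(1/\rho)$, so that $\pi(x)=(1-\rho)\rho^x$.

\begin{theorem}\label{thm:mm1}
Let $P$ consist of two copies of this queue, with $r_1(x)=\epsilon-x$ and $r_2(x)=-x$. Let $\LL=\LL(f,c)$ and $\bar c=c-\pi f>0$. As $\epsilon\to0$,
\[
\log T(P)\sim
\begin{cases}
\theta^*\big(\bar c/(2\epsilon)\big)^{1/(\alpha-1)} & \text{if }f(x)=x^\alpha,\ \alpha>1,\\[3pt]
\max(2,\theta^*/\theta)\,\log(1/\epsilon) & \text{if }f(x)=e^{\theta x},\ 0<\theta<\theta^*.
\end{cases}
\]
\end{theorem}

\begin{remark}{\em
For $0<\theta<\theta^*$, the function $V(x)=e^{\theta x}$ satisfies a strict Lyapunov inequality for this queue. A policy that is given the inequality has $T(P)\sim2\sigma^2/\epsilon^2$ by Theorem~\ref{thm:drift}. If it is given only the resulting bound on $\pi V$, and $\theta<\theta^*/2$, the cost rises to $\epsilon^{-\theta^*/\theta+o(1)}$. If it is given only a second moment bound, the cost is $\exp(\Theta(1/\epsilon))$.}
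\end{remark}

\section{Conclusions}

Guaranteed selection in steady state does not require a known mixing rate. For countable chains we found the optimal first-order cost in every class, and we identified exactly which information about stationary distributions makes that cost finite. The moment condition that Glynn and Juneja proposed for independent samples remains sufficient. It can be very expensive, however, and when it comes from a Lyapunov inequality, the policy should be given the inequality itself. Efficient implementations, and continuous state models with discontinuous kernels, remain to be studied.

\section{Appendix: Proofs}

\noindent{\bf Proof of Lemma~\ref{lem:com}:}
Let $k_i(x)=\mathrm{KL}(P_i(x,\cdot)|Q_i(x,\cdot))\ge0$. By the chain rule, the divergence between the two laws of the history up to $\min(\tau,n)$ is at most $\sum_i\EE_P\sum_{t<N_i}k_i(X^i_t)$.

Generate all paths in advance, and extend the inner sum to the end of cycle $C_i$. The event $\{C_i\ge l\}$ is determined by the first $l-1$ cycles of system $i$, the other systems and the randomisation. It is therefore independent of cycle $l$. By (\ref{eq:cycle}), the extended sum has expectation $m_i\EE_P[C_i]H(P_i|Q_i)$.

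Now apply data processing to the event $\{\tau\le n,J=j\}$. The divergence between Bernoulli laws with parameters $p$ and $q$ is at least $p\log(1/q)-\log2$. Let $n\to\infty$. $\Box$

\pf{Lemma~\ref{lem:ratio}}
It suffices to treat one system, so we drop its index.

Suppose that $Q^n\to P$ entrywise, and put $u_n=\pi_{Q^n}/\pi_{Q^n}(x_0)$. For each $x$, fix a path from $x$ to $x_0$ of positive $P$-probability. By stationarity, $u_n(x)$ times the $Q^n$-probability of this path is at most one. So $u_n(x)$ is bounded in $n$.

Any pointwise subsequential limit $u$ has $u(x_0)=1$, and $uP\le u$ by Fatou's lemma. Thus $u/\pi$ is a non-negative superharmonic function for the time reversal of $P$. That chain is irreducible and recurrent, so $u/\pi$ is constant. Hence $\pi_{Q^n}\to\pi$ in ratio.

Conversely, suppose that $\nu^n\to\pi$ in ratio. Fix a finite set $K$ and $\eta\in(0,1)$. Let $P^K$ be the transition matrix of $P$ watched only on $K$. It preserves the restriction of $\pi$ to $K$, and $P^K\ge P$ on $K\times K$. For $\nu=\nu^n$, put
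\[
a=(1-\eta)\min_{x\in K}\frac{\nu(x)}{\pi(x)},\qquad w(x)=\nu(x)-a\pi(x)I(x\in K)>0,
\]
and define
\[
Q(x,y)=\frac1{\nu(x)}\Big(a\pi(x)P^K(x,y)I(x,y\in K)+\frac{w(x)w(y)}{\sum_zw(z)}\Big).
\]
Both marginals of the expression in parentheses equal $\nu$. So $Q$ is a strictly positive stochastic matrix with stationary distribution $\nu$.

For $x\in K$, we have $a\pi(x)/\nu^n(x)\to1-\eta$. Let $K\uparrow\X$ and $\eta\downarrow0$ sufficiently slowly with $n$. This gives $Q^n$ with stationary distribution $\nu^n$ and $\liminf Q^n(x,y)\ge P(x,y)$ for all $x,y$. Since rows sum to one, $Q^n\to P$. $\Box$

\pf{Proposition~\ref{prop:closed}}
Let $Q^n\in A_j$ converge to $Q$, and suppose that every $H(P_i|Q_i)$ is finite. We show that $Q\in A_j$.

The moment bound makes the stationary distributions tight and the rewards uniformly integrable. Along a subsequence, therefore, $\pi_{Q_i^n}\to\nu_i$ in total variation, $\nu_if\le c$, and the means converge. It follows that $\nu_iQ_i=\nu_i$.

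Since $H(P_i|Q_i)<\infty$, the matrix $Q_i$ is positive wherever $P_i$ is, so it is irreducible on $\X$. Hence $\nu_i$ is strictly positive, and summing $\nu_iQ_i=\nu_i$ over $\X$ shows that $Q_i$ is stochastic. A Lyapunov inequality passes to the limit by Fatou's lemma. Some index other than $j$ leads by at least $\epsilon$ for infinitely many $n$, and so also in the limit. Thus $Q\in A_j$.

Points of $\bar A_j$ with an infinite rate impose no constraint in (\ref{eq:T}), so $T=T_a$. Since $P\notin A_j$, we also get $P\notin\bar A_j$, and $T(P)<\infty$. $\Box$

\pf{Lemma~\ref{lem:plan}}
We phrase the proof so that it also applies in Section~\ref{sec:general}. Regard a kernel as a continuous map from $\X$ to the probability measures on $\bar\X$, with their weak topology. Give kernels the topology of locally uniform convergence. For countable $\X$ this is entrywise convergence.

Fix a kernel $Q_i$ and a real $\gamma<H(P_i|Q_i)$. We first find a score $s$ with $\hat P_i(s)>\gamma$ that is admissible throughout a neighbourhood of $Q_i$. Let $q(dx,dy)=\pi_i(dx)Q_i(x,dy)$, so that $H(P_i|Q_i)=\mathrm{KL}(\hat P_i|q)$. The Donsker--Varadhan formula on the compact space $\bar\X^2$ gives a continuous $h$ with $\hat P_i(h)-\log q(e^h)>\gamma$.

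The function $u(x)=\log\int Q_i(x,dy)e^{h(x,y)}$ is bounded and continuous. Jensen's inequality gives $\pi_iu\le\log q(e^h)$. For large $K$ and small $\beta>0$, the function
\[
(h(x,y)-u(x)-2\beta)I(x\in K)
\]
therefore has $\hat P_i$-integral above $\gamma+\beta$. Approximate it to within $\beta$ by a score $s$ with the same $K$. Then $\hat P_i(s)>\gamma$ and $\int Q_i(x,dy)e^{s(x,y)}\le e^{-\beta}$ on $K$. For kernels near $Q_i$ this integral stays below one on $K$, and off $K$ it equals one.

Now choose $t_i>0$ with $\sum_it_i<T(P)+\eta$ and $\sum_it_iH(P_i|Q_i)>1$ on $\bar A_j$. By the above, every $Q\in\bar A_j$ has a neighbourhood on which a single tuple $s$ with $\sum_it_i\hat P_i(s_i)>1$ is admissible. Finitely many of these neighbourhoods cover $\bar A_j$. Let $S$ collect their tuples.

By (\ref{eq:cycle}) and dominated convergence, $\EE Z_i(s_i,a)\to m_i\hat P_i(s_i)$ as $a\to\infty$. Take $a$ large and $n_i$ rational and close to $t_i/m_i$. $\Box$

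\pf{Theorem~\ref{thm:cont}}
Lipschitz functions that are constant outside a ball are dense in $C(\bar\X)$. By (\ref{eq:lip}) and the Arzel\`a--Ascoli theorem, the closure $\bar A_j$ in the topology just described is compact and metrisable. Define $T(P)$ by (\ref{eq:T}).

At a regenerative instance (\ref{eq:cycle}) holds. The proofs of Lemmas~\ref{lem:com} and~\ref{lem:plan}, of Theorem~\ref{thm:lower}(a), and of the upper bound in Theorem~\ref{thm:upper} then apply unchanged. The proof of correctness does not use regeneration. It remains to show that $T=T_a$ and to prove finiteness.

Let $Q^n\in A_j$ converge to $Q$. By the moment bound, along a subsequence $\pi_{Q_i^n}\to\nu_i$ weakly on $\X$, $\nu_if\le c$, and the means converge. For $h\in C(\bar\X)$, we have $Q_i^nh\to Q_ih$ boundedly and locally uniformly. Tightness then gives $\nu_iQ_i=\nu_i$ on $\bar\X$. In particular $Q_i(x,\{\infty\})=0$ for $\nu_i$-almost every $x$. For $a\in(0,1)$ and Borel $F\subset\X$, set
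\[
Q_i'(x,F)=(1-a)\big[Q_i(x,F)+Q_i(x,\{\infty\})\nu_i(F)\big]+a\,\nu_i(F).
\]
This kernel preserves $\nu_i$ and dominates $a\nu_i$, so $\nu_i$ is its only stationary distribution.

To check (\ref{eq:lip}), let $h:\X\to[0,1]$ be 1-Lipschitz and put $v=\nu_ih$. Let $h_R(y)$ be the point nearest to $h(y)$ in the interval with centre $v$ and radius $(R-|y|)^+$. Then $h_R$ is 1-Lipschitz, takes values in $[0,1]$, and equals $v$ outside a ball. Hence (\ref{eq:lip}) for $h_R$ passes from $Q_i^n$ to $Q_i$. As $R\to\infty$, we have $(1-a)Q_ih_R+av\to Q_i'h$. So $Q_i'$ is $\Lambda$-continuous.

Thus $Q'\in A_j$. Since $Q_i'\ge(1-a)Q_i$ on $\X$, we have $H(P_i|Q_i')\le H(P_i|Q_i)-\log(1-a)$. Letting $a\to0$ shows that $A_j$ and $\bar A_j$ impose the same constraints, so $T=T_a$.

Finally, suppose that each $\pi_i$ has full support and that $T(P)=\infty$. By compactness and lower semicontinuity, some $Q\in\bar A_j$ has $H(P_i|Q_i)=0$ for all $i$. Then $Q_i=P_i$ on a dense set of states, and hence everywhere by continuity. Uniqueness gives $\nu_i=\pi_i$. But under $(\nu_i)$ a system other than $j$ leads, which is a contradiction. $\Box$

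\pf{Theorem~\ref{thm:drift}}
Drop the index $i$. Let $Q_n\in\LL_V$ satisfy $H_n=H(P|Q_n)\to0$, so that each row of $Q_n$ converges to that of $P$ in total variation. The means $\mu_n=\pi_{Q_n}r$ are bounded. With $\tau_0=\inf\{t\ge0:X_t=x_0\}$, the function
\[
g_n(x)=\EE_x^{Q_n}\sum_{t<\tau_0}(r(X_t)-\mu_n)
\]
solves $g_n-Q_ng_n=r-\mu_n$.

{\em A uniform bound.} From each $y\ne x_0$, fix a self-avoiding path to $x_0$ of positive $P$-probability. Its $Q_n$-probability is bounded below for large $n$. So the expected number of visits to any fixed finite set before $\tau_0$ is bounded, uniformly in the starting state and in large $n$.

Put $W=\sqrt V$ and $\beta=(1-\sqrt\lambda)/2$. By Jensen's inequality,
\[
Q_nW\le\sqrt\lambda\,W+\sqrt b\le W-\beta W+\sqrt b\,I(\beta W\le\sqrt b).
\]
The indicator is that of a finite set. Summing up to $\tau_0$ gives $\EE_x^{Q_n}\sum_{t<\tau_0}W(X_t)\le W(x)/\beta+C$. Outside a large enough finite set, $|r-\mu_n|$ is at most any prescribed multiple of $W$. So for every $\eta>0$ there is $C_\eta$ with
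\begin{equation}\label{eq:gbound}
g_n^2\le\eta V+C_\eta\quad\text{for all large }n.
\end{equation}
In particular $Q_ng_n^2(x)$ is bounded in $n$. Every pointwise subsequential limit of $g_n$ therefore solves Poisson's equation for $P$, lies in $L^2(\pi)$ and vanishes at $x_0$. It follows that $D_n(x,y)=g_n(y)-Pg_n(x)$ converges to $D$ pointwise and, by (\ref{eq:gbound}), in $L^2(\hat P)$.

{\em Lower bound.} Let $q_n(x,y)=\pi(x)Q_n(x,y)$. Integrating the equation for $g_n$ against $\pi$ gives the perturbation identity (compare Schweitzer 1968)
\begin{equation}\label{eq:pert}
\mu_n-\mu=\sum_{x,y}\big(q_n(x,y)-\hat P(x,y)\big)D_n(x,y).
\end{equation}
Taylor's theorem gives $u\log(u/v)-u+v\ge(u-v)^2/(2\max(u,v))$. Hence, by Cauchy--Schwarz,
\[
(\mu_n-\mu)^2\le2H_n\Big(\hat P(D_n^2)+\sum_{x,y}(q_n-\hat P)^+D_n^2\Big).
\]
The first term in parentheses tends to $\sigma^2$. For the second, (\ref{eq:gbound}) gives $D_n^2\le2\eta(V(x)+V(y))+C_\eta'$. The $q_n$-integral of $V(x)+V(y)$ is at most $2\pi V+b$, and $q_n\to\hat P$ in total variation. Letting $n\to\infty$ and then $\eta\to0$ shows that the second term vanishes. Thus
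\begin{equation}\label{eq:cs}
(\mu_n-\mu)^2\le(2\sigma^2+o(1))H_n .
\end{equation}

{\em Upper bound.} Let $k(x,y)$ be bounded, vanish outside finitely many rows, and satisfy $\sum_yP(x,y)k(x,y)=0$ for all $x$. Because the Lyapunov inequality is strict, $Q_s(x,y)=P(x,y)(1+sk(x,y))$ lies in $\LL_V$ for small $|s|$. We have $H(P|Q_s)=s^2\hat P(k^2)/2+O(|s|^3)$. By (\ref{eq:pert}) the mean moves by $s\hat P(kD)+o(s)$.

Such functions $k$ approximate $D$ in $L^2(\hat P)$. Hence $\limsup I^\pm(\Delta)/\Delta^2\le1/(2\sigma^2)$. Applying (\ref{eq:cs}) to near-minimisers completes the proof of (\ref{eq:quad}).

Finally, by monotonicity it suffices to take $z\in[\min_i\mu_i-\epsilon,\max_i\mu_i]$ in (\ref{eq:decouple}). All arguments are then $O(\epsilon)$, so (\ref{eq:quad}) applies uniformly. With $I_i^\pm(\Delta)$ replaced by $(\Delta^+)^2/(2\sigma_i^2)$, the constraint (\ref{eq:decouple}) is the Gaussian one. $\Box$

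\pf{Theorem~\ref{thm:mm1}}
Write $P$ for the transition matrix of one queue and $\ell$ for its mean length. Let $J^\pm(\Delta)$ be the infimum of $H(P|Q)$ over $Q\in\LL(f,c)$ that raise, respectively lower, the mean length by at least $\Delta$. In an alternative instance, the rise in queue 1 plus the fall in queue 2 is at least $2\epsilon$. So for $\eta\in(0,1)$,
\begin{equation}\label{eq:sandwich}
\frac1{J^+(2\epsilon)}\le T\le\frac1{J^+((2-\eta)\epsilon)}+\frac1{J^-(\eta\epsilon)} .
\end{equation}

{\em Upper bounds on $J^+$.} Use Proposition~\ref{prop:sticky}. For $f(x)=x^\alpha$ take $y=\lfloor((1-\eta)\bar c/\Delta)^{1/(\alpha-1)}\rfloor$. For $f(x)=e^{\theta x}$ take $y=\lfloor\theta^{-1}\log(1/\Delta)\rfloor$. In both cases its conditions hold for small $\Delta$, and $J^+(\Delta)=O(y\rho^y)$. Increasing $p$ by a suitable multiple of $\Delta$ also gives $J^+(\Delta)=O(\Delta^2)$.

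{\em Stability below a level $K$.} Here $C$ and $c_0$ denote positive constants that depend only on $\rho$, with $c_0\le1$ small. Suppose that $H(P|Q)\le\kappa\le c_0\rho^K$. Put
\[
\nu=\pi_Q,\qquad u=\nu/\pi,\qquad M=\max_{x\le K}u(x),\qquad e_x=\sqrt{\kappa\rho^{-x}} .
\]
Pinsker's inequality gives $|Q(x,y)-P(x,y)|\le Ce_x$. The mass that $Q(x,\cdot)$ puts outside the support of $P(x,\cdot)$ is at most the divergence between these rows. So the total stationary flow along such transitions from states $x\le K$ is at most $M\kappa$. The flow from $\{x>K\}$ into $\{x\le K\}$ equals the opposite flow, and is thus at most $M(\pi(K)+\kappa)$.

For $x<K$, balance of flow between $\{0,\ldots,x\}$ and its complement gives
\[
\nu(x)Q(x,x+1)+a_x=\nu(x+1)Q(x+1,x)+b_x,
\]
where $0\le a_x\le M\kappa$ and $0\le b_x\le M(\pi(K)+2\kappa)$. Divide by $\pi(x)p=\pi(x+1)(1-p)$ and use $e_x^2\le e_x$. This yields
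\[
-CM(e_x+\rho^{K-x})\le u(x+1)-u(x)\le CMe_x .
\]
Summing the right inequality gives $M\le u(0)+C\sqrt{c_0}\,M$. For small $c_0$, therefore, $M\le2u(0)\le2/\pi(0)$. Summing both inequalities now gives $|u(x)-u(0)|\le C(e_x+\rho^{K-x})$ for $x\le K$. Since $\sum_x\pi(x)(x-\ell)=0$, it follows that
\begin{equation}\label{eq:body}
\Big|\sum_{x\le K}\nu(x)(x-\ell)\Big|\le C(\sqrt\kappa+K^2\rho^K).
\end{equation}

As $K\to\infty$, the moment bound gives $\nu(x>K)\to0$. Hence $u(0)\to1$ and $\nu\to\pi$ pointwise, uniformly over such $Q$. By Fatou's lemma, $\sum_{x>K}\nu(x)f(x)\le\bar c+o(1)$. As $x/f(x)$ is eventually decreasing, for large $K$
\begin{equation}\label{eq:tail}
0\le\sum_{x>K}\nu(x)(x-\ell)\le(\bar c+o(1))\frac K{f(K)} .
\end{equation}

{\em Lower bounds on $J^\pm$.} Take $\kappa=\min(c_0\rho^K,c_1\Delta^2)$, with $c_1>0$ small.

First let $K$ be the largest integer with $\rho^K\ge\Delta^2$. By (\ref{eq:body}) and the left inequality in (\ref{eq:tail}), the mean cannot fall by $\Delta$ when $\Delta$ is small. So $J^-(\Delta)$ is at least a constant times $\Delta^2$.

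Next let $K=\lceil((1+\eta)\bar c/\Delta)^{1/(\alpha-1)}\rceil$ in the polynomial case, and $K=\lceil(1+\eta)\theta^{-1}\log(1/\Delta)\rceil$ in the exponential case. For small $\Delta$, the bounds in (\ref{eq:body}) and (\ref{eq:tail}) add up to less than $\Delta$. So $J^+(\Delta)\ge\min(c_0\rho^K,c_1\Delta^2)$.

Insert these estimates in (\ref{eq:sandwich}), take logarithms, and let $\epsilon\to0$ and then $\eta\to0$. $\Box$

\section*{REFERENCES}
\begin{hangref}
\item Agrawal, S., Juneja, S., and Glynn, P. 2020. Optimal $\delta$-correct best-arm selection for heavy-tailed distributions. In Algorithmic Learning Theory. Updated version, arXiv:1908.09094.
\item Asmussen, S., Glynn, P. W., and Thorisson, H. 1992. Stationarity detection in the initial transient problem. {\em ACM Transactions on Modeling and Computer Simulation}, 2, 130--157.
\item Degenne, R., and Serr\'e, G. 2026. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673.
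\item Duffy, K. R., and Meyn, S. P. 2010. Most likely paths to error when estimating the mean of a reflected random walk. {\em Performance Evaluation}, 67, 1290--1303.
\item Garivier, A., and Kaufmann, E. 2016. Optimal best arm identification with fixed confidence. In Conference on Learning Theory, 998--1027.
\item Glynn, P., and Juneja, S. 2015. Selecting the best system and multi-armed bandits. arXiv:1507.04564.
\item Glynn, P. W., and Meyn, S. P. 1996. A Liapounov bound for solutions of the Poisson equation. {\em The Annals of Probability}, 24, 916--931.
\item Glynn, P. W., and Ormoneit, D. 2002. Hoeffding's inequality for uniformly ergodic Markov chains. {\em Statistics and Probability Letters}, 56, 143--146.
\item Glynn, P. W., and Whitt, W. 1992. The asymptotic validity of sequential stopping rules for stochastic simulations. {\em The Annals of Applied Probability}, 2, 180--198.
\item Glynn, P. W., and Zeevi, A. 2008. Bounding stationary expectations of Markov processes. In Markov Processes and Related Topics, 195--214. Institute of Mathematical Statistics.
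\item Hsu, D., Kontorovich, A., and Szepesv\'ari, C. 2015. Mixing time estimation in reversible Markov chains from a single sample path. In Advances in Neural Information Processing Systems 28.
\item Karnin, Z. 2016. Verification based solution for structured MAB problems. In Advances in Neural Information Processing Systems 29.
\item Kaufmann, E., Capp\'e, O., and Garivier, A. 2016. On the complexity of best-arm identification in multi-armed bandit models. {\em Journal of Machine Learning Research}, 17, 1--42.
\item Kim, S. H., and Nelson, B. L. 2006. On the asymptotic validity of fully sequential selection procedures for steady-state simulation. {\em Operations Research}, 54, 475--488.
\item Kordabad, A. B., Majumdar, R., Sathiyanarayana, V. R., and Soudjani, S. 2026. Complete certificates for long-run average costs. arXiv:2611.36435.
\item Kuntz, J., Thomas, P., Stan, G.-B., and Barahona, M. 2019. Bounding the stationary distributions of the chemical master equation via mathematical programming. {\em The Journal of Chemical Physics}, 151, 034109.
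\item {\L}atuszy\'nski, K., Miasojedow, B., and Niemiro, W. 2013. Nonasymptotic bounds on the estimation error of MCMC algorithms. {\em Bernoulli}, 19, 2033--2066.
\item Moulos, V. 2019. Optimal best Markovian arm identification with fixed confidence. In Advances in Neural Information Processing Systems 32.
\item Ram, A., and Ramdas, A. 2026. Power one sequential tests exist for weakly compact $\mathcal P$ against $\mathcal P^c$. arXiv:2604.03218.
\item Schweitzer, P. J. 1968. Perturbation theory and finite Markov chains. {\em Journal of Applied Probability}, 5, 401--413.
\item Sethi, A., Sagar, K. S., Agrawal, S., Basu, D., and Karthik, P. N. 2026. Asymptotically optimal sequential testing with Markovian data. Preprint.
\item The statistical value of Lyapunov stability in reinforcement learning. 2026. arXiv:2612.20418.
\end{hangref}

\end{document}
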